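\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amsthm,amssymb,amsfonts}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\p}{\partial}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\bbox}{\hfill $\Box$}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newproof{pf}{Proof}
\begin{document}
\begin{frontmatter}
\title{Controllability of a continuum of pendulums on a cart by arbitrarily small accelerations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
We extend the method of Poisson stability and bracket generation to a nonlinear
wave equation. The system is a cart carrying a frictionless continuum of
identical pendulums, coupled by a torsion wire with one clamped and one free end
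(the sine-Gordon equation). We prove that it is globally exactly controllable by
the acceleration of the cart alone. Any two $C^2\times C^1$ states satisfying the
boundary compatibility conditions, with any positions and velocities of the cart,
are joined in sufficiently large time by an acceleration of arbitrarily small
amplitude. The time is uniform on bounded sets of states.
\end{abstract}
\end{frontmatter}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
A bracket-generating control-affine system with Poisson stable drift on a
connected manifold is controllable, even by arbitrarily small controls. This
theorem of Lobry and Bonnard \cite{Lobry,Bonnard} was applied by Caiado
\cite{Caiado} to a double pendulum on a cart, under restrictions on the masses
and lengths, and by Sarychev \cite{Sar} to finite chains of particles. We ask
whether the conclusion survives when the cart carries infinitely many pendulums.

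We show that it does for the standard continuum of torsion-coupled pendulums
\cite{Scott}, which on a cart with acceleration $u$ obeys
\[
\theta_{tt}-\theta_{xx}+g\sin\theta=-u(t)\cos\theta,\qquad
\theta(t,0)=\theta_x(t,1)=0 .
\]
For every $g\in\R$ and $\varepsilon>0$, any two compatible $C^2\times C^1$ states
are joined exactly, in large time, by a continuous control with $|u|<\varepsilon$
(Theorem \ref{thm:main}). The states may be arbitrarily large, and the position
and velocity of the cart are controlled too.

Global exact controllability of semilinear wave equations is classical for
boundary controls and for forces which can be chosen freely on an open set
\cite{Zuazua,JL}. Here there is only one function of time, multiplying a
distributed term which depends on the state. Controls of this kind do not give
exact controllability in the energy space \cite{BMS,CT}. In smoother spaces,
Beauchard and Laurent \cite[Theorem 5]{BL} proved local exact controllability of
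a nonlinear wave equation near an equilibrium, and we use the same kind of
boundary regularity. Global exact results are known for linear Schr\"odinger
equations \cite{Ner10}. Recently Nersesyan \cite{Ner26} obtained one for nonlinear
Schr\"odinger equations, in any prescribed time, using five controls of
unrestricted size. We know of no earlier global exact result for a nonlinear
partial differential equation with a single distributed multiplicative control of
arbitrarily small amplitude.

Recurrence has been used for linear quantum systems of infinite dimension
\cite{BB}, where it follows from the spectral theorem. For a nonlinear equation
both hypotheses of the Lobry--Bonnard theorem need a substitute. In place of the
Liouville volume we use an invariant measure built from a higher conservation
law, by the method of Zhidkov \cite{Zhidkov} and Tzvetkov--Visciglia \cite{TV}.
In place of the bracket condition we prove that from every state there starts a
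trajectory, with small control, whose linearization is exactly controllable. This
is in the spirit of Coron's return method \cite{Coron}, and it is the main step.

Section 2 sets up the model. Section 3 lists the classical tools and gives a
topological form of the Lobry--Bonnard argument. Section 4 contains the main
theorem and its proof, and Section 5 discusses the hypotheses.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{A continuum of pendulums on a cart}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
A horizontal torsion wire is mounted on a cart, at right angles to the track. It
carries a uniform row of identical planar pendulums labelled by $x\in[0,1]$. The
wire is clamped at $x=0$ and free to turn at $x=1$. Let $\theta(t,x)$ be the
angle of a pendulum with the vertical and $y(t)$ the position of the cart. The
control is $u=\ddot y$. In the frame of the cart, and in suitable units, the
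Lagrangian is
\[
\int_0^1\Big(\tfrac12\theta_t^2-\tfrac12\theta_x^2+g\cos\theta-u(t)\sin\theta\Big)dx ,
\]
and the equations of motion are
\begin{equation}\label{eq:sys}
\begin{gathered}
\theta_{tt}-\theta_{xx}+g\sin\theta=-u(t)\cos\theta,\qquad \ddot y=u(t),\\
\theta(t,0)=\theta_x(t,1)=0 .
\end{gathered}
\end{equation}
The clamped pendulum hangs down if $g>0$ and is inverted if $g<0$. We allow any
$g\in\R$.

Put $\omega=\theta_t$, $z=(\theta,\omega)$, $v=\dot y$ and $q=(z,y,v)$. The state
space is $M=X\times\R^2$, where $X$ consists of the pairs
$(\theta,\omega)\in C^2[0,1]\times C^1[0,1]$ with
\begin{equation}\label{eq:comp}
\theta(0)=\omega(0)=\theta_{xx}(0)=0,\qquad \theta_x(1)=\omega_x(1)=0 .
\end{equation}
Every $C^2$ solution of \eqref{eq:sys} satisfies \eqref{eq:comp} at the instants
when $u$ vanishes. Let $C_0[0,T]$ be the space of continuous functions vanishing
at $0$ and $T$; they are extended by zero to $\R$. We fix $\varepsilon>0$ and
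call \emph{admissible} the controls in
\[
\cU=\bigcup_{T>0}\{u\in C_0[0,T]:\ \|u\|_\infty<\varepsilon\}.
\]
Each control comes with its duration $T$. The concatenation $u*u'$ (first $u$,
then $u'$) of admissible controls is admissible.

We extend functions from $[0,1]$ to $\T=\R/4\Z$ so that they are odd about $0$
and even about $1$. Let $D^r$ be the space of elements of $H^r(\T)$ with these
symmetries, and let $\cH^r=D^r\times D^{r-1}$. For instance,
$D^2=\{\theta\in H^2(0,1):\theta(0)=\theta_x(1)=0\}$. A pair $z$ is determined by
\[
p=\omega+\theta_x ,
\]
whose odd and even parts are $\omega$ and $\theta_x$. The only constraint on $p$
is $p(x+2)=-p(x)$, and $z\in X$ if and only if $p\in C^1(\T)$. We use the norms
\[
\|z\|_r=\big\||\p_x|^{r-1}p\big\|_{L^2(\T)},\quad \|z\|_X=\|p_x\|_\infty,\quad
\|q\|=\|z\|_X+|y|+|v| .
\]
Then $\cH^3\subset X\subset\cH^2$, and the first inclusion is compact.
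Trigonometric polynomials are dense in all these spaces.

The group $S(t)=e^{tA}$ of the free wave equation acts by $p\mapsto p(\cdot+t)$.
It is isometric and strongly continuous on $X$ and on each $\cH^r$. For
compactly supported $u\in L^2(\R)$ set $\Lambda u=\int u(s)S(-s)(0,1)\,ds$. The
extension of the constant $1$ to $\T$ is a square wave, with derivative
$2\sum_m(-1)^m\delta_{2m}$. Hence $\Lambda u$ is the pair for which
\begin{equation}\label{eq:Lambda}
p_x(x)=2\sum_{m\in\Z}(-1)^m u(x-2m).
\end{equation}
In particular $\Lambda$ is bounded from $L^2(0,T)$ to $\cH^2$ and from $C_0[0,T]$
to $X$. Define, on $[0,1]$,
\[
N_0(z)=(0,-g\sin\theta),\qquad N_1(z)=(0,1-\cos\theta).
\]
Duhamel's formula for the pendulums reads
\begin{equation}\label{eq:duh}
S(-t)z(t)=z(0)-\Lambda(u1_{[0,t]})+\int_0^tS(-s)\big[N_0(z)+uN_1(z)\big](s)\,ds .
\end{equation}

\begin{lemma}\label{lem:basic}
\begin{enumerate}
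\item[(a)] For $z\in\cH^2$ and $u\in L^2(0,T)$, equation \eqref{eq:duh} has a
unique solution in $C([0,T];\cH^2)$ starting at $z$. It depends smoothly on
$(z,u)$, and
\begin{equation}\label{eq:K}
z(T)=S(T)\big(z-\Lambda u+K(z,u)\big),
\end{equation}
where $K:\cH^2\times L^2(0,T)\to\cH^3$ is smooth and bounded on bounded sets.
\item[(b)] Let $n\ge1$ and $T=2n+2$. Every $z\in\cH^2$ equals $\Lambda u$ for some
$u\in L^2(0,T)$ with $\|u\|_{L^2}\le n^{-1/2}\|z\|_2$. If $z\in X$, one can take
$u\in C_0[0,T]$ with $\|u\|_\infty\le\|z\|_X/n$.
\end{enumerate}
\end{lemma}

\begin{pf}
(a) The functions $\sin$ and $1-\cos$ vanish at $0$, so they map $D^2$ into
itself. Thus $N_i:\cH^2\to\cH^3$ is smooth, and Lipschitz on bounded sets. Also
$\|N_i(z)\|_2\le C\|z\|_2$. The contraction principle, Gronwall's inequality and
the implicit function theorem give the assertions.

(b) Let $\chi(s)=\frac1n\sum_{j=1}^n\max(0,1-\frac12|s-2j|)$. Then
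$\chi\in C_0[0,T]$, $0\le\chi\le1/n$ and $\sum_m\chi(s-2m)=1$. By
\eqref{eq:Lambda}, $u=\frac12\chi\,p_x$ has the required properties.\bbox
\end{pf}

Write $\Phi^u(q)$ for the state reached from $q$ at the end of the control $u$,
and $\Phi_t$ for the flow with $u=0$. Let
$J(\theta,\omega,y,v)=(\theta,-\omega,y,-v)$, an isometry of $M$. Reversing time
in \eqref{eq:sys} gives
\begin{equation}\label{eq:rev}
(\Phi^u)^{-1}=J\,\Phi^{u(T-\cdot)}J .
\end{equation}
By \eqref{eq:K} and \eqref{eq:rev}, $\Phi^u$ is a diffeomorphism of $M$ for each
$u\in C_0[0,T]$, and $\Phi^u(q)$ is smooth in $(q,u)\in M\times C_0[0,T]$. The
attainable set from $q$ is $\cA_q=\{\Phi^u(q):u\in\cU\}$. All these maps commute
with translations of $y$. They therefore also act on
\[
M_\ell=X\times(\R/\ell\Z)\times\R,\qquad \ell>0 .
\]

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Classical results and a controllability criterion}
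%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
We call a point $q$ \emph{Poisson stable} for a flow $\Phi_t$ if
$\Phi_{t_n}(q)\to q$ for some sequence $t_n\to+\infty$. Such points are provided
by Poincar\'e's recurrence theorem.

\begin{theorem}\label{thm:poincare}
If a continuous flow on a separable metric space preserves a finite Borel
measure, then almost every point is Poisson stable.
\end{theorem}

We need two facts about maps between Banach spaces; see \cite{Graves} and
\cite[Theorem IV.5.26]{Kato}.

\begin{theorem}\label{thm:banach}
\begin{enumerate}
\item[(a)] If a $C^1$ map has surjective derivative at a point, then it sends
every neighbourhood of that point onto a neighbourhood of its image.
\item[(b)] If a bounded linear operator has closed range of finite codimension,
then so has its sum with any compact operator.
\end{enumerate}
\end{theorem}

In one space dimension the wave operator is also hyperbolic with respect to $x$.
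The standard theory of the Cauchy problem \cite[Chapter XXIII]{Hor} gives the
following.

\begin{theorem}\label{thm:side}
Let $c\in C^\infty(\R^2)$, let $I$ be an open interval, and let
$\Gamma=\{(t,x):[t-|x|,t+|x|]\subset I\}$. The equation
$\xi_{tt}-\xi_{xx}+c\,\xi=0$ has a unique smooth solution in $\Gamma$ with given
smooth values of $\xi$ and $\xi_x$ on $I\times\{0\}$. A distribution solution in
$\Gamma$ which vanishes for $x<0$ is zero.
\end{theorem}

The next proposition isolates the part of the Lobry--Bonnard argument (see
\cite[Chapter 8]{AS}) which does not depend on the dimension. A set is called
invariant under a family of maps if each of them sends it into itself.

\begin{proposition}\label{prop:crit}
Let $\cF$ be a semigroup of homeomorphisms of a connected metric space $V$,
containing the maps $\Phi_t$, $t>0$, of a flow. Assume that
\begin{enumerate}
\item[(i)] the Poisson stable points of the flow are dense in $V$;
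\item[(ii)] every closed set which is invariant under $\cF$ and under all
$\Phi_t$, $t\in\R$, is invariant under $\cF^{-1}=\{\Psi^{-1}:\Psi\in\cF\}$;
\item[(iii)] for every $q\in V$, the sets $\cF q$ and $\cF^{-1}q$ have interior
points.
\end{enumerate}
Then $\cF q=V$ for every $q\in V$.
\end{proposition}

\begin{pf}
Let $U$ be the interior of $\cF q$ and $Z$ the closure of $U$. Both are nonempty
and invariant under $\cF$. If $q'\in U$ is Poisson stable and $t>0$, then
$\Phi_{-t}(q')=\lim\Phi_{t_n-t}(q')\in Z$. These points $q'$ are dense in $Z$, so
$\Phi_{-t}(Z)\subset Z$. By (ii), $\Psi(Z)=Z$ for all $\Psi\in\cF$.

For $q'\in Z$, the subset $\cF q'$ of $Z$ has an interior point $\Psi(q')$. Hence
$q'$ is interior to $\Psi^{-1}(Z)=Z$. So $Z$ is open and closed, and $U$ is dense
in $V$. For any $q''\in V$, the set $U$ then meets $\cF^{-1}q''$, which implies
$q''\in\cF q$.\bbox
\end{pf}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
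\section{Controllability analysis}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
We shall apply Proposition \ref{prop:crit} with $V=M_\ell$ and
$\cF=\{\Phi^u:u\in\cU\}$. We begin with the uncontrolled motion. The Gibbs
measure associated with the energy is carried by functions too rough to belong to
$X$, so we use the third conservation law of the sine-Gordon equation.

\begin{proposition}\label{prop:poisson}
The Poisson stable points of $\Phi_t$ are dense in $M_\ell$.
\end{proposition}

\begin{pf}
Let $\varphi_t$ be the flow of $\dot z=Az+N_0(z)$ on $\cH^2$. Since the sine is
odd, this is the sine-Gordon equation on $\T$, and smooth data give smooth
solutions.

\emph{Step 1: conservation laws.} These are classical \cite{DB}. For a smooth
solution put $\p_\pm=\p_t\pm\p_x$, so that $p=\p_+\theta$, and let $p_1=\p_+p$,
$p_2=\p_+p_1$. Then
\[
\p_-p=-g\sin\theta,\quad \p_-p_1=-gp\cos\theta,\quad
\p_-p_2=-g(p_1\cos\theta-p^2\sin\theta).
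\]
It follows that $\p_-a_k+g\,\p_+b_k=0$, where
\begin{align*}
a_1&=\tfrac12p^2, & b_1&=-\cos\theta,\\
a_2&=p_1^2-\tfrac14p^4, & b_2&=p^2\cos\theta,\\
a_3&=p_2^2-\tfrac52p^2p_1^2+\tfrac18p^6, &
b_3&=(p_1^2-\tfrac34p^4)\cos\theta-2p^2p_1\sin\theta .
\end{align*}
So the integrals $I_k=\int_\T(a_k+gb_k)\,dx$ are conserved. They are functions of
$z$, because $\p_+=\p_-+2\p_x$ gives
\[
p_1=2p_x-g\sin\theta,\qquad p_2=4p_{xx}-g(2\theta_x+p)\cos\theta .
\]
Write
\[
I_1=\tfrac12\|z\|_1^2+Q_1,\qquad I_2=4\|z\|_2^2+Q_2,\qquad I_3=16\|z\|_3^2+Q_3 .
\]
In $Q_3$, integrate the term $-8gp_{xx}(2\theta_x+p)\cos\theta$ by parts. Every
term of every $Q_k$ is then the integral of a polynomial in
$p,\theta_x,\sin\theta,\cos\theta$, multiplied by at most two factors taken from
$p_x,\theta_{xx}$. Hence $Q_k$ is smooth on $\cH^2$, and $Q_k$ and $dQ_k$ are
bounded on bounded subsets of $\cH^2$. A bound on $I_1$ bounds $\|z\|_1$. Since
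$\int p^4\le C\|z\|_1^3\|z\|_2$, bounds on $I_1$ and $I_2$ together bound
$\|z\|_2$.

\emph{Step 2: Galerkin approximation.} Let $\Pi_n$ project both components of $z$
onto the modes $\sin((j+\frac12)\pi x)$, $0\le j<n$. Let $\varphi^n_t$ be the flow
of $\dot z=Az+\Pi_nN_0(\Pi_nz)$. It is the product of a flow on $\Pi_n\cH^2$ which
preserves Lebesgue measure and of $S(t)$ on the remaining modes. By Gronwall's
inequality,
\begin{equation}\label{eq:gal}
\|\Pi_n\varphi_t^nz\|_2\le e^{C|t|}\|\Pi_nz\|_2,\qquad
\varphi_t^nz\to\varphi_tz\ \text{ in }\cH^2 .
\end{equation}
For $z\in\Pi_n\cH^2$ we have $dI_k(z)[Az+N_0(z)]=0$, and $(1-\Pi_n)N_0(z)$ is
orthogonal to $z$ in each $\cH^k$. So along $\varphi^n_t$ in $\Pi_n\cH^2$,
\begin{equation}\label{eq:almost}
\Big|\frac{d}{dt}I_k\Big|=\big|dQ_k(z)[(1-\Pi_n)N_0(z)]\big|
\le\frac{C(\|z\|_2)}{n},\qquad k=1,2,3,
\end{equation}
where we used $\|(1-\Pi_n)N_0(z)\|_2\le n^{-1}\|N_0(z)\|_3$.

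\emph{Step 3: an invariant measure.} Let $\mu$ be the Gaussian measure on $\cH^2$
under which each $\Pi_nz$ has density proportional to
$\exp(-16\|\Pi_nz\|_3^2)$. Under $\mu$, the function $p_x$ is a Fourier series
with independent Gaussian coefficients, the $j$th of size $O(1/j)$. As in
Wiener's construction of Brownian motion, it is almost surely continuous. So
$\mu$ is a Gaussian measure on $X$. It gives positive mass to every nonempty open
subset of $X$, because its Cameron--Martin space $\cH^3$ is dense in $X$
\cite[Theorem 3.6.1]{Bog}.

Take a continuous function $\kappa\ge0$ on $\R^2$ with compact support, and put
$W=\kappa(I_1,I_2)e^{-Q_3}$. By Step 1, $W$ is bounded and continuous on $\cH^2$.
Let $F$ be bounded and continuous on $\cH^2$, and write $z_n=\Pi_nz$,
$\tilde z_n=\Pi_n\varphi^n_{-t}z$. The law of $(1-\Pi_n)z$ is invariant under
$S(t)$, so a change of variables gives
\[
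\int F(\varphi^n_tz)W(z_n)\,d\mu=
\int F(z)\,\kappa\big(I_1(\tilde z_n),I_2(\tilde z_n)\big)\,
e^{-Q_3(z_n)}e^{I_3(z_n)-I_3(\tilde z_n)}\,d\mu .
\]
Where the last integrand is nonzero, $\tilde z_n$ lies in a fixed ball of $\cH^2$.
By \eqref{eq:gal} the same holds, with a larger ball, for the Galerkin trajectory
from $\tilde z_n$ to $z_n$. By \eqref{eq:almost} this integrand is therefore
bounded uniformly in $n$ and $z$. For each $z$ it tends to $F(z)W(z)$, again by
\eqref{eq:gal} and \eqref{eq:almost}. Dominated convergence yields
$\int F(\varphi_tz)W\,d\mu=\int FW\,d\mu$. So $W\mu$ is invariant on $\cH^2$. It
is also invariant as a measure on $X$, since the Borel sets of both spaces are
generated by the Fourier coefficients.

The finite measure $W\mu\otimes dy\otimes e^{-v^2}dv$ on $M_\ell$ is thus
invariant under $\Phi_t$. Apply Theorem \ref{thm:poincare} to a sequence of
functions $\kappa$ whose positivity sets cover $\R^2$. We find that
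$\mu\otimes dy\otimes dv$-almost every point is Poisson stable in $M_\ell$, and
this measure has full support.\bbox
\end{pf}

Next we check condition (ii): backward free motions and forward controlled
motions together approximate backward controlled motions.

\begin{proposition}\label{prop:inverse}
Let $u\in\cU$ and $q\in M$. Then $(\Phi^u)^{-1}(q)$ is a limit in $M$ of points
obtained from $q$ by finitely many maps $\Phi_t$, $t\in\R$, and $\Phi^{u'}$,
$u'\in\cU$.
\end{proposition}

\begin{pf}
Let $T$ be the duration of $u$, and let $q(t)$, $t\in\R$, be the solution with
control $u$ and $q(T)=q$. Put $\tau=T/n$ and $t_j=j\tau$, and split
\[
u=\sum_{j=0}^nu_j,\qquad u_j(t)=u(t)\max(0,1-|t-t_j|/\tau).
\]
Each $-u_j$ is an admissible control on $[t_{j-1},t_{j+1}]$. Start from $q$ at
time $t_n$ and perform, for $j=n,n-1,\dots,0$, the following step: move freely
from $t_j$ back to $t_{j-1}$, then forward to $t_{j+1}$ with the control $-u_j$,
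then freely back to $t_{j-1}$. Let $q_n=(z_n,y_n,v_n)$ be the final point, reached
at time $-\tau$. We show that $q_n\to q(0)$. The equation of the cart is linear
and $\sum u_j=u$, so $(y_n,v_n)=(y(-\tau),v(-\tau))$. It remains to treat $z_n$.

Use the variable $w=S(-t)z$. At each moment of the construction,
\eqref{eq:duh} expresses $w$ as the sum of its initial value $w(T)$, of a term
$\Lambda\hat u$ with $|\hat u|\le|u|$, and of integrals of the nonlinear terms
over a total time at most $5(T+\tau)$. By Gronwall's inequality $w$ stays bounded
in $\cH^2$, uniformly in $n$. Hence the sum of those integrals is bounded in
$\cH^3$. At the end $\hat u=u$, so the final values $w_n=S(\tau)z_n$ lie in
$w(T)+\Lambda u+B$ for a ball $B$ of $\cH^3$. This set is relatively compact in
$X$. It is therefore enough to prove that $w_n\to w(0)$ in $\cH^1$.

In $\cH^1$, the motion with a control $\bar u$ is given by an ordinary
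differential equation $\dot w=G_0(t,w)+\bar u(t)G_1(t,w)$, where
\[
G_0=S(-t)N_0(S(t)w),\qquad G_1=S(-t)\big[N_1(S(t)w)-(0,1)\big].
\]
These maps are bounded, continuous, and uniformly Lipschitz in $w$. Step $j$ has
net duration $-\tau$, and $\int u_j=\tau u(t_j)+o(\tau)$. So it sends the point
$w(t_j)$ of the exact solution to
\[
w(t_j)-\tau\big[G_0+u(t_j)G_1\big](t_j,w(t_j))+o(\tau)=w(t_{j-1})+o(\tau).
\]
The errors are uniform in $j$, because the exact trajectory is compact on bounded
time intervals. Each step has Lipschitz constant at most $e^{C\tau}$. Summing the
$n+1$ errors gives $w_n-w(-\tau)\to0$ in $\cH^1$.\bbox
\end{pf}

The role of the bracket condition is played by the following property:
\begin{equation}\label{eq:rank}
\text{for every }q\in M\text{ there is }u\in\cU\text{ with }
D_u\Phi^u(q):C_0[0,T]\to M\text{ onto.}
\end{equation}
It is established in Lemma \ref{lem:rank} at the end of the section. We first draw
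the conclusions.

\begin{theorem}\label{thm:main}
Let $g\in\R$, $\varepsilon>0$ and $R>0$. There is $T_0>0$ with the following
property. For every $T\ge T_0$ and all $q_0,q_1\in M$ of norm at most $R$, there
is $u\in C_0[0,T]$ with $\|u\|_\infty<\varepsilon$ such that the solution of
\eqref{eq:sys} starting at $q_0$ is equal to $q_1$ at time $T$.
\end{theorem}

\begin{pf}
By \eqref{eq:rank} and Theorem \ref{thm:banach}(a), every $\cA_q$ has interior
points. Together with \eqref{eq:rev} this gives condition (iii) of Proposition
\ref{prop:crit}. Conditions (i) and (ii) follow from Propositions
\ref{prop:poisson} and \ref{prop:inverse}. So the system is controllable on
$M_\ell$ for every $\ell>0$.

To return to $M$, let $G=\{d\in\R:(0,d,0)\in\cA_0\}$. This is a subgroup of $\R$,
because \eqref{eq:sys} is invariant under translations of $y$ and under
$(\theta,y,u)\mapsto(-\theta,-y,-u)$. Controllability on $M_\ell$ gives
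$G+\ell\Z=\R$ for all $\ell>0$. Hence $G\ne\{0\}$, and choosing $\ell\in G$ we get
$G=\R$. Every $q\in M$ can be steered to some point $(0,d,0)$, and therefore to
the origin.

We now bound the time. Fix $n>R/\varepsilon$. If $\|q\|\le R$, Lemma
\ref{lem:basic}(b) gives an admissible $u$ of duration $2n+2$ with $\Lambda u=z$.
By \eqref{eq:K}, $\Phi^u(q)$ lies in a fixed bounded subset of $\cH^3\times\R^2$,
hence in a fixed compact set $\mathcal K\subset M$.

For $q\in\mathcal K$, take the control given by \eqref{eq:rank} and continue it
until the origin is reached. The resulting $u\in\cU$ has $\Phi^u(q)=0$, and
$D_u\Phi^u(q)$ is still onto. Apply Theorem \ref{thm:banach}(a) to
$(q',u')\mapsto(q',\Phi^{u'}(q'))$. It shows that all $q'$ near $q$ are steered to
the origin by admissible controls of the same duration. Finitely many such
neighbourhoods cover $\mathcal K$. So the whole ball $\|q\|\le R$ is steered to
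the origin within some time $T_1$. By \eqref{eq:rev}, every point of the ball is
also reached from the origin within time $T_1$. One can wait at the origin with
$u=0$, so $T_0=2T_1$ has the stated property.\bbox
\end{pf}

For example, starting from rest, an arbitrarily gentle motion of the cart can
leave the wire with any number of full twists, or bring all the pendulums outside
an arbitrarily short piece next to the clamp to the upright position with zero
velocity. On bounded sets the result persists when the equation is slightly
changed, whether or not its conservation laws survive.

\begin{corollary}\label{cor:pert}
Let $f\in C^\infty(\R)$ have bounded derivative and $f(0)=0$. Given $g$,
$\varepsilon$ and $R$, there is $\delta_0>0$ such that the conclusion of Theorem
\ref{thm:main} holds with $g\sin\theta$ replaced by $g\sin\theta+\delta f(\theta)$,
for all $|\delta|<\delta_0$.
\end{corollary}

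\begin{pf}
Lemma \ref{lem:basic} and \eqref{eq:rev} hold for the new equation, with smooth
dependence on $\delta$, and the origin is still an equilibrium. One compact set
$\mathcal K$ serves for all $|\delta|\le1$. Repeat the last paragraph of the
preceding proof with the parameter $(q',\delta)$ near $(q,0)$ in place of
$q'$.\bbox
\end{pf}

\begin{corollary}\label{cor:H2}
For system \eqref{eq:sys}, any two points of $\cH^2\times\R^2$ are joined by a
control $u+u'$ with $u\in\cU$ and $\|u'\|_{L^2}<\varepsilon$.
\end{corollary}

\begin{pf}
By Lemma \ref{lem:basic}(b) and \eqref{eq:K}, a control of arbitrarily small $L^2$
norm takes the first point into $\cH^3\times\R^2\subset M$. By time reversal,
another such control leads from a point of $M$ to the second point. Theorem
\ref{thm:main} joins the two points of $M$.\bbox
\end{pf}

It remains to prove \eqref{eq:rank}. For $u\in\cU$ of duration $T$, let
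\[
\cR(q,u)=\big(D_q\Phi^u(q)\big)^{-1}D_u\Phi^u(q)\big[C_0[0,T]\big]\subset M .
\]
This is the space of directions produced by varying the control, carried back to
the initial point. We first show that at suitable points these spaces have no
common annihilator.

\begin{lemma}\label{lem:annih}
Let $q=(z,y,v)$, where $z$ is a nonzero trigonometric polynomial. If
$\nu\in M^*$ vanishes on $\cR(q,u)$ for every $u\in\cU$, then $\nu=0$.
\end{lemma}

\begin{pf}
The form $\Omega\big((\xi,\xi'),(h,h')\big)=\int_0^1(\xi h'-\xi'h)\,dx$ identifies
$\cH^{-2}$ with the dual of $\cH^3$. So there are $\zeta\in\cH^{-2}$ and
$\nu_1,\nu_2\in\R$ with
\[
\nu(\tilde z,\tilde y,\tilde v)=\Omega(\zeta,\tilde z)+\nu_1\tilde y+\nu_2\tilde v
\qquad(\tilde z\in\cH^3).
\]
Since $\cH^3$ is dense in $X$, it suffices to show that $\zeta,\nu_1,\nu_2$
vanish. Let $\theta$ be the solution from $q$ with control $u$. Let $\xi$ solve
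the linearized equation
\begin{equation}\label{eq:lin}
\xi_{tt}-\xi_{xx}+c\,\xi=0,\qquad c=g\cos\theta-u\sin\theta,
\end{equation}
with the boundary conditions of \eqref{eq:sys} and initial state $\zeta$. For the
moment this is meaningful if $\zeta$ is smooth or if $u=0$.

Suppose first that $\zeta$ is smooth. A variation $\tilde u$ of the control
produces a variation $h$ of $\theta$ with zero initial state and
$h_{tt}-h_{xx}+ch=-\tilde u\cos\theta$. Therefore
\[
\frac{d}{dt}\Omega\big((\xi,\xi_t),(h,h_t)\big)=-\tilde u(t)\,m(t),\qquad
m(t)=\int_0^1\xi\cos\theta\,dx .
\]
The flow of \eqref{eq:lin} preserves $\Omega$. So the element
$(\tilde z,\tilde y,\tilde v)$ of $\cR(q,u)$ produced by $\tilde u$ satisfies
\begin{equation}\label{eq:dual}
\Omega(\zeta,\tilde z)=-\int\tilde u\,m\,dt,\qquad
\tilde y=-\int t\,\tilde u\,dt,\qquad \tilde v=\int\tilde u\,dt .
\end{equation}
Combined with the hypothesis on $\nu$, this gives
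\begin{equation}\label{eq:affine}
m(t)=\nu_2-\nu_1t,\qquad 0<t<T .
\end{equation}

\emph{Step 1: $\zeta$ is smooth.} Take $u=0$. Then $\theta$ and $c=g\cos\theta$
are smooth on $\R\times\T$, and \eqref{eq:lin} is well posed in every $\cH^r$. In
particular $\xi\in C(\R;D^{-2})$. Since $\p_x^2:D^{r+2}\to D^r$ is invertible, we
may use $\xi=\p_x^{-2}(\xi_{tt}+c\xi)$ twice to write
\[
\xi=\sum_{j=0}^4\p_t^j\xi_j,\qquad \xi_j\in C(\R;D^2),
\]
with $\xi_j$ depending continuously on $\zeta\in\cH^{-2}$. Let $\alpha,\beta$ be
smooth functions on $\R\times\T$ which are even about $x=1$. Then
\[
\gamma=\xi_x(\cdot,0),\qquad m_{\alpha,\beta}=\int_0^1(\alpha\,\xi+\beta\,\xi_t)\,dx
\]
are well defined in $H^{-5}_{\rm loc}(\R)$ and depend continuously on $\zeta$.
Integration by parts gives, first for smooth $\zeta$ and then by density,
\begin{equation}\label{eq:moment}
\frac{d}{dt}m_{\alpha,\beta}
=m_{\alpha_t+\beta_{xx}-c\beta,\ \alpha+\beta_t}-\beta(t,0)\,\gamma .
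\end{equation}
If $\tilde u\in C_c^\infty(0,T)$, then $\tilde z\in\cH^3$ by \eqref{eq:Lambda} and
\eqref{eq:K}. So \eqref{eq:dual} also extends to $\zeta\in\cH^{-2}$ by density,
and \eqref{eq:affine} holds on $(0,\infty)$ in the sense of distributions.

Let $\mathcal M$ be the space of restrictions to $(0,\infty)$ of the
$m_{\alpha,\beta}$. It is stable under multiplication by functions in
$C^\infty(\R)$. Apply \eqref{eq:moment} twice to $m=m_{\cos\theta,0}$. Since
$\ddot m=0$ and $\cos\theta(t,0)=1$, we obtain $\gamma\in\mathcal M$. By
\eqref{eq:moment}, $\mathcal M$ is then stable under $d/dt$. Thus all derivatives
of $\gamma$ lie in $H^{-5}_{\rm loc}(0,\infty)$, and $\gamma$ is smooth on
$(0,\infty)$.

Theorem \ref{thm:side} provides a smooth solution $\bar\xi$ of \eqref{eq:lin} in
$\{t>|x|\}$ with $\bar\xi=0$ and $\bar\xi_x=\gamma$ on $x=0$. These are also the
traces of $\xi$. So $(\xi-\bar\xi)1_{x>0}$ is a distribution solution which
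vanishes for $x<0$, and
\begin{equation}\label{eq:cone}
\xi=\bar\xi\qquad\text{for }0<x<t .
\end{equation}
For $t>4$ this region covers a full period in $x$. Hence $(\xi,\xi_t)$ is smooth
at such times. Solving \eqref{eq:lin} backwards, we see that $\zeta$ is smooth.
Consequently \eqref{eq:affine} holds for every $u\in\cU$.

\emph{Step 2: brackets.} For a polynomial $P(s)$ and $u\in\cU$ put
\[
m_P(t)=\int_0^1P(\sin\theta)\cos\theta\;\xi\,dx,\qquad
\mathcal LP=\frac{d}{ds}\big((1-s^2)P\big).
\]
As functions of time, $\theta$ and $\xi$ are continuous in $H^2(0,1)$, of class
$C^1$ in $H^1(0,1)$ and of class $C^2$ in $L^2(0,1)$. So we may differentiate
$m_P$ twice and substitute \eqref{eq:sys} and \eqref{eq:lin}. Collecting the terms
which contain $u$ gives
\begin{equation}\label{eq:bracket}
\ddot m_P=E_P(\theta,\theta_t,\xi,\xi_t)-u(t)\,m_{\mathcal LP},
\end{equation}
where $E_P$ is a continuous function on $\cH^2\times\cH^2$.

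Suppose that $\ddot m_P\equiv0$ for all admissible controls. Given $u\in\cU$ and
$t_0\in(0,T)$, add to $u$ a bump centred at $t_0$ of fixed height
$\eta\in(0,\varepsilon-\|u\|_\infty)$, and let its width tend to zero. The new
controls tend to $u$ in $L^2$. By Lemma \ref{lem:basic}(a), the corresponding
$(\theta,\theta_t,\xi,\xi_t)$ at $t_0$ converge in $\cH^2\times\cH^2$. Comparing
the limit of \eqref{eq:bracket} at $t_0$ with \eqref{eq:bracket} for $u$, we get
$\eta\,m_{\mathcal LP}(t_0)=0$. So $m_{\mathcal LP}\equiv0$ for all admissible
controls.

By \eqref{eq:affine} we can start with $P=1$. By induction, $m_P\equiv0$ for
$P=\mathcal L^k1$, $k\ge1$. The polynomial $\mathcal L^k1$ has degree exactly $k$
and zero integral on $[-1,1]$. These polynomials therefore span all polynomials
with zero integral. By Weierstrass' theorem,
\begin{equation}\label{eq:levels}
\int_0^1\psi(\sin\theta)\cos\theta\;\xi\,dx=0
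\quad\text{whenever }\psi\in C[-1,1],\ \int_{-1}^1\psi=0 .
\end{equation}

\emph{Step 3: localization at the clamp.} Return to $u=0$. The function
$\theta(t,\cdot)$ is real analytic, by the parameter trick of \cite{Ang}. Indeed,
the sine-Gordon flow on $H^2(\T)\times H^1(\T)$ is analytic in the initial state
and commutes with translations, and the translates of a trigonometric polynomial
depend analytically on the shift.

The times $t>0$ with $\theta_x(t,0)\ne0$ are dense. Otherwise Theorem
\ref{thm:side}, with the coefficient $g\sin\theta/\theta$, would show that
$\theta$ vanishes on an open set. By analyticity in $x$ it would vanish during an
interval of time, and $z$ would be zero.

Fix such a time $t$. Choose an even $\psi\in C_c^\infty(-1,1)$ with $\int\psi=0$
and $\int_0^\infty r\psi(r)\,dr=1$. By \eqref{eq:levels} and the symmetry about
$x=1$,
\begin{equation}\label{eq:lambda}
\int_0^2\psi\big(\lambda^{-1}\sin\theta\big)\cos\theta\;\xi\,dx=0,
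\qquad 0<\lambda\le1 .
\end{equation}
We expand the left side as $\lambda\to0$. Only neighbourhoods of the zeros of
$\sin\theta(t,\cdot)$ contribute. These zeros are finite in number and of finite
order.

Near a zero of order $k$ in $(0,2)$ there is a coordinate $r$ in which
$\sin\theta=\pm r^k$. Write $\cos\theta\,\xi\,dx=e(r)\,dr$, where $e$ is smooth by
Step 1 and has Taylor coefficients $e_j$. The contribution of this zero is
\[
\int\psi(r^k/\lambda)\,e(r)\,dr
=\sum_{j=0}^{2k-1}e_j\,\lambda^{(j+1)/k}\int_\R\psi(r^k)\,r^j\,dr+o(\lambda^2).
\]
The power $\lambda^2$ corresponds to $j=2k-1$. Its coefficient is zero, because
the integrand is then odd.

At $x=0$ we have $\sin\theta=\theta_x(t,0)x+O(x^2)$ and
$\cos\theta\,\xi=\gamma(t)x+O(x^2)$, and the integral extends over one side only.
The contribution is
\[
\lambda^2\,\frac{\gamma(t)}{\theta_x(t,0)^2}+o(\lambda^2),
\]
and that of $x=2$ is the same. So the left side of \eqref{eq:lambda} is a finite
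combination of powers of $\lambda$ with exponents at most $2$, plus
$o(\lambda^2)$, and the coefficient of $\lambda^2$ is
$2\gamma(t)/\theta_x(t,0)^2$. All coefficients must vanish, so $\gamma(t)=0$.

By density $\gamma=0$ on $(0,\infty)$. Then $\bar\xi=0$, and \eqref{eq:cone} gives
$\zeta=0$. Finally \eqref{eq:affine} gives $\nu_1=\nu_2=0$.\bbox
\end{pf}

\begin{lemma}\label{lem:rank}
Property \eqref{eq:rank} holds.
\end{lemma}

\begin{pf}
Let $u\in\cU$ have duration $T\ge4$. By \eqref{eq:K}, $D_u\Phi^u(q)$ differs by a
compact operator from $\tilde u\mapsto(-S(T)\Lambda\tilde u,0,0)$. The range of
the latter is $X\times\{0\}$, by Lemma \ref{lem:basic}(b). By Theorem
\ref{thm:banach}(b), $\cR(q,u)$ is closed and has finite codimension.

We claim that every state can be steered by an admissible control to one whose
component $z$ is a nonzero trigonometric polynomial. Let $\Theta(u)\in X$ be the
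component $z$ reached with $u\in C_0[0,4]$. The range of $D\Theta(0)$ is closed
and of finite codimension, so it has a finite-dimensional complement $Y$ made of
trigonometric polynomials. By Theorem \ref{thm:banach}(a), the points
$\Theta(u)+e$, with $\|u\|_\infty<\varepsilon$ and $e\in Y$, fill a set with
nonempty interior. This set contains a trigonometric polynomial $e'\notin Y$.
Then $\Theta(u)=e'-e\ne0$, which proves the claim.

Now fix $q\in M$. Among the admissible controls of duration at least $4$, choose
$u$ so that the codimension of $\cR(q,u)$ is minimal. For $u'\in\cU$ and
$q'=\Phi^u(q)$, the chain rule gives
\begin{equation}\label{eq:concat}
\cR(q,u*u')\supset\cR(q,u)+\big(D_q\Phi^u(q)\big)^{-1}\cR(q',u').
\end{equation}
By minimality $\cR(q,u*u')=\cR(q,u)$. So every continuation of $u$ is again
minimal, and by the claim we may assume that the component $z$ of $q'$ is a
nonzero trigonometric polynomial. By \eqref{eq:concat}, all the spaces
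$\cR(q',u')$ lie in the closed subspace $D_q\Phi^u(q)\,\cR(q,u)$. By Lemma
\ref{lem:annih} and the Hahn--Banach theorem, this subspace is $M$. Hence
$D_u\Phi^u(q)$ is onto.\bbox
\end{pf}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Concluding remarks}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
The state spaces cannot be enlarged. By Lemma \ref{lem:basic}, controls in
$C_0[0,T]$ of any size lead from the origin into $M$, and controls in $L^2$ lead
into $\cH^2\times\R^2$. Theorem \ref{thm:main} and Corollary \ref{cor:H2}
therefore identify these two attainable sets, and a bound on the amplitude of a
control in $C_0[0,T]$ costs only time.

It matters that the two ends of the wire are different. If both are clamped, the
states with $z(x)=z(1-x)$ form an invariant set. If both are free, so do the
states independent of $x$. In neither case is the system controllable.

The argument gives no upper estimate for $T_0$, and it does not cover friction.
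The higher conservation laws enter only through Proposition \ref{prop:poisson},
and Corollary \ref{cor:pert} shows that they are not needed for the conclusion on
a given ball. We do not know whether the theorem holds for restoring torques far
from $g\sin\theta$. Nor does it treat a flexible rod or a heavy chain, in which
the links are joined end to end as in \cite{Caiado}.

\begin{thebibliography}{99}
\bibitem{AS} A.A. Agrachev, Yu.L. Sachkov, Control Theory from the Geometric
Viewpoint, Springer, 2004.
\bibitem{Ang} S.B. Angenent, Nonlinear analytic semiflows, Proc. Roy. Soc.
Edinburgh Sect. A 115 (1990) 91--107.
\bibitem{BMS} J.M. Ball, J.E. Marsden, M. Slemrod, Controllability for distributed
bilinear systems, SIAM J. Control Optim. 20 (1982) 575--597.
\bibitem{BL} K. Beauchard, C. Laurent, Local controllability of 1D linear and
nonlinear Schr\"odinger equations with bilinear control, J. Math. Pures Appl. 94
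(2010) 520--554.
\bibitem{BB} R.S. Bliss, D. Burgarth, Quantum control of infinite dimensional
many-body systems, arXiv:1308.4629.
\bibitem{Bog} V.I. Bogachev, Gaussian Measures, Amer. Math. Soc., 1998.
\bibitem{Bonnard} B. Bonnard, Contr\^olabilit\'e des syst\`emes non lin\'eaires,
C. R. Acad. Sci. Paris S\'er. I 292 (1981) 535--537.
\bibitem{Caiado} M.I. Caiado, Controllability of a planar inverted pendulum on a
cart, arXiv:1203.4533.
\bibitem{CT} T. Chambrion, L. Thomann, A topological obstruction to the
controllability of nonlinear wave equations with bilinear control term,
arXiv:1809.07107.
\bibitem{Coron} J.-M. Coron, Control and Nonlinearity, Amer. Math. Soc., 2007.
\bibitem{DB} R.K. Dodd, R.K. Bullough, Polynomial conserved densities for the
sine-Gordon equations, Proc. Roy. Soc. London Ser. A 352 (1977) 481--503.
\bibitem{Graves} L.M. Graves, Some mapping theorems, Duke Math. J. 17 (1950)
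111--114.
\bibitem{Hor} L. H\"ormander, The Analysis of Linear Partial Differential
Operators III, Springer, 1985.
\bibitem{JL} R. Joly, C. Laurent, A note on the global controllability of the
semilinear wave equation, arXiv:1209.2605.
\bibitem{Kato} T. Kato, Perturbation Theory for Linear Operators, 2nd ed.,
Springer, 1976.
\bibitem{Lobry} C. Lobry, Controllability of nonlinear systems on compact
manifolds, SIAM J. Control 12 (1974) 1--4.
\bibitem{Ner10} V. Nersesyan, Global approximate controllability for Schr\"odinger
equation in higher Sobolev norms and applications, Ann. Inst. H. Poincar\'e Anal.
Non Lin\'eaire 27 (2010) 901--915.
\bibitem{Ner26} V. Nersesyan, Small-time global exact controllability of nonlinear
Schr\"odinger equations on the circle with bilinear controls, arXiv:2611.29575.
\bibitem{Sar} A. Sarychev, Controlling multiparticle system on the line, II:
periodic case, arXiv:0812.0997.
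\bibitem{Scott} A.C. Scott, A nonlinear Klein--Gordon equation, Amer. J. Phys. 37
(1969) 52--61.
\bibitem{TV} N. Tzvetkov, N. Visciglia, Invariant measures and long-time behavior
for the Benjamin--Ono equation, Int. Math. Res. Not. (2014) 4679--4714.
\bibitem{Zhidkov} P.E. Zhidkov, Korteweg--de Vries and Nonlinear Schr\"odinger
Equations: Qualitative Theory, Lecture Notes in Math. 1756, Springer, 2001.
\bibitem{Zuazua} E. Zuazua, Exact controllability for semilinear wave equations in
one space dimension, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire 10 (1993)
109--129.
\end{thebibliography}
\end{document}
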